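\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\sgn}{\mathrm{sign}}

\title{The Sample Complexity of Learning Unconstrained\\ Linear Predictors on a Given Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear predictors of unbounded norm cannot be learned over the unit ball, with the squared loss, by an algorithm that returns a linear predictor. We ask what happens over other instance domains. For every domain and every sample size, we determine the minimax excess risk up to a squared logarithm. A domain turns out to be learnable exactly when its circuit imbalance, a condition number from linear programming, is finite. The sample complexity can be far above the dimension even for textbook models. It is $\Theta(n^3/\epsilon)$ for rating $n$ items from pairwise comparisons, exponential for additive models with three categorical features, and $d^{(1+o(1))d}/\epsilon$ for $d$ binary features.
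\end{abstract}

\section{Introduction}

Linear models are often fitted with no constraint on the weights. This is especially common when the instances have a combinatorial form, as in rating players from game outcomes or fitting row and column effects to a table. \citet{shamir} showed that when instances range over the unit ball, some constraint is indispensable. With target values bounded by $Y$ and a norm bound $B\geq 2Y$, any algorithm which learns a linear predictor from $m$ examples has worst-case excess risk
\begin{equation}\label{eq:shamir}
\Omega\left(\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt m}\right\}\right),
\end{equation}
so nothing can be learned when $B=\infty$. That proof uses instances of length $Y/B$, which are not available in the models just mentioned. This suggests a question: \emph{on which instance domains can the norm bound be dropped, and what takes its place?}

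Formally, fix a set $\X$ which spans $\reals^d$ (otherwise, we pass to its span). An algorithm receives $m$ i.i.d.\ examples from an unknown distribution $P$ on $\X\times[-1,1]$, and returns some $\hat w\in\reals^d$. Writing $R(w)=\E_P[(\inner{w,x}-y)^2]$, we study
\[
M_m~=~\inf_{\text{algorithms}}~\sup_P~\left(\E[R(\hat w)]-\inf_{w\in\reals^d}R(w)\right).
\]
For target values in $[-Y,Y]$, all bounds are multiplied by $Y^2$. We are not aware of earlier work on how $M_m$ depends on $\X$. The closest results differ from ours as follows:
\begin{itemize}
\item \emph{Norm-Bounded Predictors:} Over the unit ball, an upper bound of order $d(B+Y)^2/m$ is standard. \citet{vz} refine it, using the correlation between squared residuals and leverage scores. They also show that constrained least squares can be worse than (\ref{eq:shamir}) by a factor of $\sqrt d$. A similar correlation appears below. However, their upper bounds grow with $B$, and their lower bound concerns a single algorithm.
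\item \emph{Non-Linear Predictors:} If the output need not be linear, an excess risk of $O(d/m)$ is attainable on every domain \citep{fw,mvz}. In the rating example, such a method predicts games well, but its predictions are not differences of ratings.
\item \emph{Well-Specified Models:} When $y$ is linear in $x$ up to zero-mean noise, \citet{mourtada} expresses the minimax risk through leverage scores. For comparisons among $n$ items with a fixed design, the prediction error is then of order $n/m$ \citep{shah}. Our lower bounds come instead from uncertainty about the distribution of $x$, which affects the best predictor when the model is wrong.
\item \emph{Asymptotics:} For a fixed distribution, the limiting behavior of least squares is classical \citep{white}. It gives no information on the worst case at a given sample size.
\end{itemize}

\section{Main Results}

We use two parameters of the domain. For a finitely supported $P$, let $w_P$ minimize the risk, and let $\tau_P(x)=x^\top(\E_P[xx^\top])^\dagger x$ be the leverage of a point $x$ in the support. For any real $m>0$, define
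\[
\gamma_m(P)=\E_P\left[(\inner{w_P,x}-y)^2\,\frac{\tau_P(x)}{\tau_P(x)+m}\right],
\qquad
\gamma_m=\sup_P\gamma_m(P),
\]
where the supremum is over finitely supported distributions on $\X\times[-1,1]$. This definition involves no algorithm and no random sample. The second parameter is
\[
\kappa=\sup\left\{\sum_{i=1}^d|a_i|~:~x_1,\ldots,x_d\in\X\text{ is a basis},~~\sum_{i=1}^d a_ix_i\in\X\right\}\in[1,\infty].
\]
It is an $\ell_1$ version of the circuit imbalance measure, surveyed by \citet{env}. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:main}
For any domain $\X$ and any sample size $m$,
\[
\frac{\gamma_m}{840}~\leq~M_m~\leq~C\,\gamma_m\log^2\left(2\min\{m,d\kappa\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:kappa}
For any domain $\X$ and any sample size $m$,
\[
c\min\left\{1,\frac{\kappa^2+d}{m}\right\}~\leq~M_m~\leq~\min\left\{1,\frac{8d\kappa^2}{m}\right\}.
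\]
In particular, $M_m\to0$ if and only if $\kappa<\infty$.
\end{theorem}

Thus $\kappa$ takes over the role of $B/Y$. Indeed, the one-dimensional construction of \citet{shamir} lives on the domain $\{0,Y/B,1\}$, for which $\kappa=B/Y$. Short instances are only one way to make $\kappa$ large: the unit circle has $\kappa=\infty$, and $\kappa$ is also large for many familiar finite domains.

\begin{theorem}\label{thm:examples}
The following hold for all $m$, all $n\geq3$ and all $2\leq n_1\leq n_2$. Here $e_i,f_j,g_k$ are distinct standard basis vectors.
\begin{enumerate}
\item \emph{Pairwise comparisons.} If $\X=\{e_i-e_j:i,j\in[n],\,i\neq j\}$, then $M_m=\Theta(\min\{1,n^3/m\})$.
\item \emph{Comparisons along a cycle.} If $\X=\{e_i-e_{i+1}:i\in\mathbb{Z}_n\}$, then $c\min\{1,n^2/m\}\leq M_m\leq Cn^2\log^2(n)/m$.
\item \emph{Two categorical features.} If $\X=\{e_i+f_j:i\in[n_1],\,j\in[n_2]\}$, then $M_m=\Theta(\min\{1,n_1^2n_2/m\})$.
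\item \emph{Three categorical features.} If $\X=\{e_i+f_j+g_k:0\leq i,j,k<n\}$, then $c\min\{1,4^n/m\}\leq M_m\leq Cn^327^n/m$.
\item \emph{Binary features.} If $\X=\{0,1\}^d$, then $c\min\{1,d^{(1-o(1))d}/m\}\leq M_m\leq d^{(1+o(1))d}/m$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Rating $n$ items to a small constant excess risk therefore takes order $n^3$ games, although there are only $n$ parameters and fewer than $n^2$ pairs. Order $n$ games suffice for a non-linear predictor. Similarly, the sample complexity on $\{0,1\}^d$ is much larger than the domain itself. All of the lower bounds hold even for labels in $\{-1,+1\}$.

The first two domains both have $d=\kappa=n-1$, and they lie at opposite ends of Thm.~\ref{thm:kappa}. So no function of $d$ and $\kappa$ can replace $\gamma_m$ in Thm.~\ref{thm:main}. We do not know whether the logarithmic factor in that theorem is necessary, and we make no claim about the running time of the algorithm behind it.

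\section{Proof of Thm.~\ref{thm:main} and Thm.~\ref{thm:kappa}}

After three lemmas on weighted least squares, we prove the lower and upper bounds separately and then combine them.

Let $\mu$ be a non-negative, finitely supported measure on $\X\times[-1,1]$, with total mass $|\mu|$. A sample is identified with its counting measure. Define
\[
L_\mu(w)=\int(\inner{w,x}-y)^2d\mu,\qquad L(\mu)=\min_wL_\mu(w),\qquad A_\mu=\int xx^\top d\mu .
\]
Let $w_\mu$ be the minimizer. If $A_\mu$ is singular, we take the minimizer $\lim_{t\downarrow0}w_{\mu+t\rho}$, where $\rho$ consists of a fixed basis in $\X$ with zero labels. For $z=(x,y)$, let $r_\mu(z)=\inner{w_\mu,x}-y$. We will often use the identity
\begin{equation}\label{eq:pyth}
L_\mu(w)-L(\mu)=\int\inner{w-w_\mu,x}^2d\mu .
\end{equation}
The first lemma is classical; see \citet{bt}.

\begin{lemma}\label{lem:bounded}
For any $\mu$ and any $x\in\X$, we have $|\inner{w_\mu,x}|\leq\kappa$.
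\end{lemma}
\begin{proof}
By taking limits, we may assume that $A_\mu$ is invertible. For a set $I$ of $d$ atoms whose instances form an invertible matrix $X_I$, let $w_I$ interpolate their labels. Cramer's rule and the Cauchy--Binet formula show that $w_\mu$ is a convex combination of the $w_I$, with weights proportional to $\det(X_I)^2\prod_{z\in I}\mu(z)$. Each $w_I$ satisfies the bound, by the definition of $\kappa$.
\end{proof}

Next, define
\begin{equation}\label{eq:h}
h_\mu(x)=x^\top(A_\mu+xx^\top)^\dagger x=\max_u\left\{2\inner{u,x}-\inner{u,x}^2-u^\top A_\mu u\right\}\in[0,1].
\end{equation}
The second expression shows that $h_\mu(x)$ is convex and non-increasing in $A_\mu$. If $x$ is in the range of $A_\mu$, then $h_\mu(x)=q/(1+q)$, where $q=x^\top A_\mu^\dagger x$. Finally, let $\Gamma(\mu)=\int r_\mu^2h_\mu\,d\mu$.

\begin{lemma}\label{lem:update}
For any $\mu$ and $z=(x,y)$,
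\[
L(\mu+\delta_z)=L(\mu)+(1-h_\mu(x))\,r_\mu(z)^2,\qquad r_{\mu+\delta_z}(z)=(1-h_\mu(x))\,r_\mu(z).
\]
Moreover, $\Gamma(\alpha P)=\alpha\gamma_\alpha(P)$ for any finitely supported distribution $P$ and $\alpha>0$. Hence $\Gamma(\mu)\leq|\mu|\gamma_m$ whenever $|\mu|\geq m$.
\end{lemma}
\begin{proof}
The first two claims are trivial if $r_\mu(z)=0$. Otherwise, (\ref{eq:pyth}) gives
\[
L_{\mu+\delta_z}(w_\mu-r_\mu(z)u)=L(\mu)+r_\mu(z)^2\left(u^\top A_\mu u+(1-\inner{u,x})^2\right).
\]
Minimizing over $u$ is the problem in (\ref{eq:h}), whose solutions satisfy $\inner{u,x}=h_\mu(x)$. The remaining claims hold because $h_{\alpha P}=\tau_P/(\tau_P+\alpha)$ on the support of $P$, and $\gamma_\alpha$ is non-increasing in $\alpha$.
\end{proof}

The third lemma contains all the distributions we will need.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] $\gamma_m\geq d/(d+m)$.
\item[(b)] $\gamma_m\geq\frac18\cdot\frac{\kappa^2}{\kappa^2+2m}$, where the right side is $\frac18$ if $\kappa=\infty$.
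\item[(c)] Let $x_1,\ldots,x_\ell,u_1,\ldots,u_k\in\X$ be linearly independent, let $v=\sum_ia_ix_i$, and let $D=\sum_i|a_i|\geq1$. If $u_j+v\in\X$ for all $j$, then $\gamma_m\geq\frac1{20}\cdot\frac{kD^2}{kD^2+4m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $x$ be uniform on a basis and $y$ an independent random sign. Then $w_P=0$ and $\tau_P=d$.

For the other parts, let $v=\sum_ia_ix_i$ with linearly independent $x_i\in\X$ and $D=\sum_i|a_i|\geq1$. Let $\nu$ put mass $|a_i|/D$ on $(x_i,\sgn(a_i))$. By Jensen's inequality, the minimum of $L_\nu(w)$ subject to $\inner{w,v}=s$ is $(1-s/D)^2$, attained when $\inner{w,x_i}=\sgn(a_i)s/D$. We will bound leverages by the Cauchy--Schwarz inequality, $\tau_P(x)\geq\inner{u,x}^2/u^\top A_Pu$.

For (b), suppose $v\in\X$, and let $P=(1-p)\nu+p\delta_{(v,0)}$ with $p=1/(1+D^2)$. The least risk for a given $s$ is $p((D-s)^2+s^2)$, so the residual at $(v,0)$ is $D/2$. Choosing $u$ with $\inner{u,x_i}=\sgn(a_i)$ gives $\tau_P(v)\geq1/(2p)\geq D^2/2$. Therefore
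\[
\gamma_m(P)\geq\frac{pD^2}{4}\cdot\frac{D^2}{D^2+2m}\geq\frac18\cdot\frac{D^2}{D^2+2m},
\]
and we let $D$ approach $\kappa$.

For (c), let $p=4/(4+D^2)$. Let $P$ consist of $(1-p)\nu$, together with mass $p/(2k)$ on each of $(u_j,0)$ and $(u_j+v,0)$. For a given $s$, the best choice is $\inner{w,u_j}=-s/2$, and the risk is then $\frac p4((D-s)^2+s^2)$. So $s=D/2$, and these $2k$ points have residuals $\pm D/4$. Choose $u$ with $\inner{u,u_j}=1$, orthogonal to the rest of the independent set. This shows that $u_j$ and $u_j+v$ have leverage at least $k/p\geq kD^2/4$. The claim follows, since $pD^2/16\geq1/20$.
\end{proof}

We turn to the lower bound. It perturbs a nearly extremal distribution by a Dirichlet prior, so that the examples form a P\'olya urn \citep{bm}. Lemma~\ref{lem:update} then gives the exact value of each additional example, and extremality keeps this value from dropping during the first $2m$ steps.

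\begin{theorem}\label{thm:lower}
For any $\X$ and $m$, we have $M_m\geq\gamma_m/840$, even if the labels are restricted to $\{-1,+1\}$.
\end{theorem}
\begin{proof}
Let $\alpha=10m$, and pick a finitely supported $P$ with $\gamma_\alpha(P)\geq0.99\gamma_\alpha$. We may assume that its labels are $\pm1$, since unbiased random rounding preserves $w_P$ and $\tau_P$ and cannot decrease $\gamma_\alpha(P)$.

Draw a distribution $Q$ on the support of $P$ from the Dirichlet law with parameter $\alpha P$, and draw $z_1,z_2,\ldots$ i.i.d.\ from $Q$. Put
\[
\mu_k=\alpha P+\sum_{i\leq k}\delta_{z_i},\qquad P_k=\frac{\mu_k}{\alpha+k}.
\]
Given $z_1,\ldots,z_k$, both the mean of $Q$ and the law of $z_{k+1}$ equal $P_k$. Also, $\E[P_k]=P$. Since $L_Q(w)$ is linear in $Q$, any algorithm using $z_1,\ldots,z_m$ has $\E[L_Q(\hat w)]=\E[L_{P_m}(\hat w)]\geq\E[L(P_m)]$. Since $L$ is concave, $\E[L(Q)]\leq\E[L(P_{2m})]$. Hence
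\begin{equation}\label{eq:bayes}
M_m\geq\E[L(P_m)]-\E[L(P_{2m})].
\end{equation}
By Lemma~\ref{lem:update},
\[
\E[L(\mu_{k+1})\mid z_1,\ldots,z_k]=L(\mu_k)+\int(1-h_{\mu_k})r_{\mu_k}^2\,dP_k=(\alpha+k+1)L(P_k)-\gamma_{\alpha+k}(P_k),
\]
and therefore
\begin{equation}\label{eq:step}
\E[L(P_k)]-\E[L(P_{k+1})]=\frac{\E[\gamma_{\alpha+k}(P_k)]}{\alpha+k+1}.
\end{equation}

We first use (\ref{eq:step}) to show that the best predictor moves slowly. Its right side is at most $\gamma_\alpha/\alpha$, so by (\ref{eq:pyth}),
\begin{equation}\label{eq:drift}
\E\int\inner{w_{\mu_k}-w_P,x}^2dP_k=L(P)-\E[L(P_k)]\leq\frac{k}{\alpha}\gamma_\alpha .
\end{equation}
Now, $r_{\mu_k}^2\geq\frac12r_P^2-\inner{w_{\mu_k}-w_P,x}^2$ and $P_k\geq\frac{\alpha}{\alpha+k}P$. On the support of $P$, convexity of $h$ gives
\[
\E[h_{\mu_k}(x)]\geq h_{(\alpha+k)P}(x)\geq\frac{\alpha}{\alpha+k}h_{\alpha P}(x).
\]
Combining these facts with (\ref{eq:drift}) and $h\leq1$, we get for all $k\leq2m$ that
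\[
\E[\gamma_{\alpha+k}(P_k)]\geq\frac12\left(\frac{\alpha}{\alpha+k}\right)^2\gamma_\alpha(P)-\frac k\alpha\gamma_\alpha\geq\left(0.99\cdot\frac{25}{72}-\frac15\right)\gamma_\alpha\geq\frac{\gamma_\alpha}{7}.
\]
Summing (\ref{eq:step}) over $m\leq k<2m$ and using (\ref{eq:bayes}) gives $M_m\geq\gamma_{10m}/84\geq\gamma_m/840$.
\end{proof}

For the upper bound, we regularize least squares with artificial examples labeled zero. They must keep every leverage small, and each of them must have enough leverage of its own for its bias to be charged to $\gamma_m$. They must also be stable when a training example is removed. We obtain all three properties by sampling them according to a power of a determinant. Determinantal sampling was used by \citet{dwh} to augment an i.i.d.\ sample with genuinely labeled points, and by \citet{dlm} for experimental design. The leave-one-out framework is that of \citet{fw}.

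Suppose $\kappa<\infty$, which implies that $\X$ is bounded. We use Theorem~1.1 of \citet{dadush}: a real matrix with $d\geq4$ rows and pairwise non-collinear columns has at most $\pi d^4\kappa'$ columns, where $\kappa'$ is the largest absolute ratio of two non-zero coefficients in a minimal linear dependence among the columns. For columns taken from $\X$ we have $\kappa'\leq\kappa$, since deleting one vector from a minimal dependent set leaves part of a basis. If $d<4$, we first take a direct sum with an identity matrix. It follows that the non-zero points of $\X$ lie on $N\leq\pi(d+3)^4\kappa$ lines through the origin.

Choose a nearly longest point of $\X$ on each line. This gives a spanning set $\N\subseteq\X$ of size $N$, such that every $x\in\X$ equals $sv$ for some $v\in\N$ and $s^2\leq2$. Let $\beta\geq4$ be the least integer with $4N\beta(5/8)^\beta\leq1$, and let $\theta=4\beta2^{-\beta}$. Since $N\geq d$, we have
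\begin{equation}\label{eq:params}
\beta=O(\log(2d\kappa)),\qquad N\theta(5/4)^\beta\leq1,\qquad\log(\beta d)\leq\beta .
\end{equation}
For a vector $J=(J_v)_{v\in\N}$ of non-negative integers, let $|J|=\sum_vJ_v$ and $\lambda_J=\beta\sum_vJ_v\delta_{(v,0)}$. Given a sample $S$, the algorithm draws $J$ from
\[
\pi_S(J)~\propto~\det(A_{S+\lambda_J})^\beta\prod_{v\in\N}\frac{\theta^{J_v}}{J_v!},
\]
and returns $\hat w=w_{S+\lambda_J}$.

\begin{lemma}\label{lem:det}
Fix any sample $S$, let $J\sim\pi_S$, and write $q_J(x)=x^\top A_{S+\lambda_J}^{-1}x$. Then
\begin{enumerate}
\item[(a)] $\E|J|\leq2\beta d$.
\item[(b)] $\Pr(q_J(x)\leq2/\beta)\geq1/2$ for every $x\in\X$.
\item[(c)] $\E\sum_vJ_v\mathbf{1}\{q_J(v)<1/(5\beta)\}\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $\det(A_{S+\lambda_J})^\beta$ is a non-zero polynomial in $J$ with non-negative coefficients. Its degree is at most $\beta$ in each variable and at most $\beta d$ in total. Every power is a non-negative combination of falling factorials of no higher degree, and reweighting a Poisson law by the falling factorial of degree $k$ shifts it by $k$. So $\pi_S$ is a mixture of products of shifted Poisson$(\theta)$ laws, whose shifts are at most $\beta$ each and at most $\beta d$ in total. This gives $\E[J_v]\leq\beta+\theta$ and $\E|J|\leq\beta d+N\theta$, which proves (a).

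Let $1_v$ be the unit vector at $v$. Whenever $\pi_S(J)>0$, the matrix determinant lemma gives
\begin{equation}\label{eq:ratio}
(J_v+1)\,\pi_S(J+1_v)=\theta\,(1+\beta q_J(v))^\beta\,\pi_S(J).
\end{equation}
Summing over $J$, we get $\theta\,\E[(1+\beta q_J(v))^\beta]\leq\E[J_v]\leq\beta+\theta$. By Markov's inequality,
\[
\Pr(q_J(v)>1/\beta)\leq\frac{\beta+\theta}{\theta2^\beta}=\frac14+2^{-\beta}\leq\frac12 .
\]
Part (b) now follows from the choice of $\N$.

For (c), suppose that $\pi_S(J)>0$, $J_v\geq1$ and $\beta q_J(v)<1/5$. Replacing $J$ by $J-1_v$ multiplies the determinant by $1-\beta q_J(v)>4/5$. Hence $J_v\pi_S(J)\leq\theta(5/4)^\beta\pi_S(J-1_v)$. Sum over such $J$ and $v$, and use (\ref{eq:params}).
\end{proof}

\begin{theorem}\label{thm:upper}
If $m\geq\max\{\kappa^2,\beta^2d\}$, then for any distribution, the algorithm above has expected excess risk at most $C\beta^2\gamma_m$.
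\end{theorem}
\begin{proof}
Fix a sample $T=(z_1,\ldots,z_{m+1})$, with $z_i=(x_i,y_i)$. Until the last step, expectations are over $J\sim\pi_T$. By Lemmas~\ref{lem:update} and~\ref{lem:det}(a), for all $t\in[0,1]$,
\begin{equation}\label{eq:Gamma}
\E[\Gamma(T+t\lambda_J)]\leq(m+1+2\beta^2d)\gamma_m\leq4m\gamma_m .
\end{equation}

We first bound the bias $\Delta=\E[L(T+\lambda_J)]-L(T)$. The function $\Phi(t)=L(T+t\lambda_J)$ is continuous on $[0,1]$, and for $t>0$,
\[
\Phi'(t)=\beta\sum_vJ_v\inner{w_{T+t\lambda_J},v}^2 .
\]
Lemmas~\ref{lem:bounded} and~\ref{lem:det}(a) give $\E[\Phi'(t)]\leq2\beta^2d\kappa^2$. For a second bound, we split the sum:
\begin{itemize}
\item The terms with $q_J(v)<1/(5\beta)$ contribute at most $\beta\kappa^2$ in expectation, by Lemmas~\ref{lem:bounded} and~\ref{lem:det}(c).
\item Every other $v$ has $h_{T+t\lambda_J}(v)\geq h_{T+\lambda_J}(v)\geq1/(6\beta)$. Since $t\lambda_J$ puts mass $t\beta J_v$ on $(v,0)$, these terms contribute at most $6\beta\,\Gamma(T+t\lambda_J)/t$.
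\end{itemize}
By (\ref{eq:Gamma}), we get $\E[\Phi'(t)]\leq\beta\kappa^2+24\beta m\gamma_m/t$. Integrating the first bound up to $t=1/(\beta d)$, and the second from there on,
\begin{equation}\label{eq:bias}
\Delta\leq3\beta\kappa^2+24\beta m\gamma_m\log(\beta d)\leq42\beta^2m\gamma_m .
\end{equation}
The last step uses (\ref{eq:params}), $\beta\geq4$, and the bound $\kappa^2\leq24m\gamma_m$, which follows from Lemma~\ref{lem:gadget}(b) and $\kappa^2\leq m$.

Next, let $T_i$ be $T$ without its $i$-th example. Let $\ell_i$ be the loss on $z_i$ of the algorithm trained on $T_i$, averaged over its internal randomness. Write
\[
q_i(J)=x_i^\top A_{T+\lambda_J}^{-1}x_i=h_{T_i+\lambda_J}(x_i)\in[0,1],\qquad r_i(J)=r_{T+\lambda_J}(z_i).
\]
Removing $z_i$ multiplies the determinant by $1-q_i$. So $\pi_{T_i}$ vanishes wherever $\pi_T$ does, and elsewhere
\[
\pi_{T_i}(J)=\frac{(1-q_i(J))^\beta}{\zeta_i}\,\pi_T(J),\qquad\zeta_i=\E[(1-q_i)^\beta].
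\]
Lemma~\ref{lem:det}(b) gives $\zeta_i\geq\frac12(1-2/\beta)^\beta\geq1/32$, and Bernoulli's inequality gives $1-\zeta_i\leq\E[\min\{1,\beta q_i\}]$. When $\pi_{T_i}(J)>0$, the residual of $w_{T_i+\lambda_J}$ on $z_i$ is $r_i/(1-q_i)$, by Lemma~\ref{lem:update}. The change of measure absorbs this denominator:
\begin{equation}\label{eq:loo}
\ell_i=\frac{\E[(1-q_i)^{\beta-2}r_i^2]}{\zeta_i}\leq\frac{\E[r_i^2]}{\zeta_i}\leq\E[r_i^2]+32\,\E[\min\{1,\beta q_i\}]\,\E[r_i^2].
\end{equation}

To handle the product of expectations, let $s_i(J)=r_i(J)-r_T(z_i)$. By (\ref{eq:pyth}),
\[
\sum_i\E[s_i^2]=\sum_i\E[r_i^2]-L(T)\leq\Delta .
\]
If $J'$ is an independent copy of $J$, then $r_i(J)^2\leq3r_i(J')^2+3s_i(J)^2+3s_i(J')^2$. Multiplying by $\min\{1,\beta q_i(J')\}$ and taking expectations,
\[
\E[\min\{1,\beta q_i\}]\,\E[r_i^2]\leq3\beta\,\E[q_ir_i^2]+6\,\E[s_i^2].
\]
Also, $q_i\leq2q_i/(1+q_i)=2h_{T+\lambda_J}(x_i)$, so (\ref{eq:Gamma}) gives $\sum_i\E[q_ir_i^2]\leq8m\gamma_m$. Summing (\ref{eq:loo}) and applying (\ref{eq:bias}), we obtain
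\[
\sum_{i=1}^{m+1}\ell_i\leq L(T)+193\Delta+768\beta m\gamma_m\leq L(T)+C\beta^2m\gamma_m .
\]
Finally, let $T$ be an i.i.d.\ sample. The left side has expectation $(m+1)\E[R(\hat w)]$, while $\E[L(T)]\leq(m+1)\inf_wR(w)$. Dividing by $m+1$ completes the proof.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The lower bound is Thm.~\ref{thm:lower}. For the upper bound, the zero predictor shows that $M_m\leq1$. If $m<\max\{d,\kappa^2\}$, then $\gamma_m\geq1/24$ by Lemma~\ref{lem:gadget}, and we are done. Otherwise $d\kappa\leq m^2$, so $\beta=O(\log(2\min\{m,d\kappa\}))$. If $m<\beta^2d$, then Lemma~\ref{lem:gadget}(a) gives $M_m\leq1\leq2\beta^2\gamma_m$. The remaining case is Thm.~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:kappa}]
The lower bound follows from Thm.~\ref{thm:lower} and Lemma~\ref{lem:gadget}(a,b). For the upper bound, assume $\kappa<\infty$ and return $w_S$. For a sample $T$ of size $m+1$, let $h_i=h_{T_i}(x_i)=x_i^\top A_T^\dagger x_i$, so that $\sum_ih_i\leq d$. By Lemmas~\ref{lem:bounded} and~\ref{lem:update},
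\[
\sum_ir_{T_i}(z_i)^2-L(T)=\sum_i\left(1-(1-h_i)^2\right)r_{T_i}(z_i)^2\leq2d(\kappa+1)^2\leq8d\kappa^2 .
\]
Now take expectations over $T$, as in the proof of Thm.~\ref{thm:upper}.
\end{proof}

\section{Proof of Thm.~\ref{thm:examples}}

When the instances $e_i-e_j$ are the edges of a connected graph, the bases are its spanning trees. An edge is expanded in a basis along a path of the tree, with coefficients $\pm1$. We use this in the first three cases.

\paragraph{Pairwise comparisons.} Here $d=\kappa=n-1$, so Thm.~\ref{thm:kappa} gives the upper bound. For the lower bound, let $\ell=\lfloor n/2\rfloor$. Take $x_i=e_i-e_{i+1}$ for $i\leq\ell$, and $u_j=e_j-e_1$ for $j>\ell+1$. With $v=\sum_ix_i$, we have $u_j+v=e_j-e_{\ell+1}\in\X$. So Lemma~\ref{lem:gadget}(c) applies with $kD^2=(n-\ell-1)\ell^2=\Omega(n^3)$, and we conclude by Thm.~\ref{thm:lower}.

\paragraph{Comparisons along a cycle.} Again $d=\kappa=n-1$, and Thm.~\ref{thm:kappa} gives the lower bound. By Thm.~\ref{thm:main}, it remains to show that $\gamma_m(P)\leq(n^2+n)/m$ for all $P$. Let $p_i$ be the probability of $x_i=e_i-e_{i+1}$. If $p_i>0$, let $\eta_i=\E[y\mid x_i]$ and $\bar r_i=\inner{w_P,x_i}-\eta_i$. Since $p_i\tau_P(x_i)\leq1$,
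\[
m\gamma_m(P)\leq\sum_{i:p_i>0}(\bar r_i^2+1).
\]
If some $p_i$ is zero, the other edges are linearly independent, and all $\bar r_i$ vanish. Otherwise, the optimality condition $\sum_ip_i\bar r_ix_i=0$ forces the products $p_i\bar r_i$ to be equal, so the $\bar r_i$ share a sign. Since $\sum_ix_i=0$, we get $\sum_i|\bar r_i|=|\sum_i\eta_i|\leq n$, and hence $\sum_i\bar r_i^2\leq n^2$.

\paragraph{Two categorical features.} Negating the $f$ coordinates turns $\X$ into the edge set of a complete bipartite graph, whose paths have length at most $2n_1$. Thus $\kappa\leq2n_1$ and $d\leq2n_2$, and Thm.~\ref{thm:kappa} gives the upper bound. For the lower bound, let $t=\lfloor n_1/2\rfloor$ and
\[
v=\sum_{i=1}^t\left((e_i+f_i)-(e_{i+1}+f_i)\right)=e_1-e_{t+1}.
\]
Take $u_j=e_{t+1}+f_j$ for $j>t$. These edges and the $2t$ edges in the sum form a tree, and $u_j+v=e_1+f_j\in\X$. So Lemma~\ref{lem:gadget}(c) applies with $kD^2=4t^2(n_2-t)=\Omega(n_1^2n_2)$.

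\paragraph{Three categorical features.} Write $[i,j,k]=e_i+f_j+g_k$. Consider the list which starts with $[1,0,0]$ and continues with $[i,i,0],[i,0,i],[i+1,i,i]$ for $i=1,\ldots,n-2$. Each vector uses a new coordinate, so the list is linearly independent. The identity
\[
[i+1,0,0]=2[i,0,0]+[i+1,i,i]-[i,i,0]-[i,0,i]
\]
shows that $[n-1,0,0]$ lies in its span, with coefficient $2^{n-2}$ on $[1,0,0]$. Hence $\kappa\geq2^{n-2}$. In the other direction, restrict any basis to $d\leq3n$ coordinates on which it is invertible. Its determinant is a non-zero integer, so by Cramer's rule and Hadamard's inequality, every coefficient is at most $3^{d/2}$ in absolute value. Thus $\kappa\leq d3^{d/2}$, and both bounds follow from Thm.~\ref{thm:kappa}.

\paragraph{Binary features.} Let $\chi$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$. Since $\X$ contains the standard basis, $\chi\leq\kappa\leq d^2\chi$. \citet{av} proved that $\chi=d^{(1/2+o(1))d}$, and Thm.~\ref{thm:kappa} gives both bounds. \qed

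\end{document}
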